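# Unpaired QuEst: The Exact Price of Anonymous Labels in Prediction-Powered Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered methods sharpen an estimate by comparing each gold-standard label with the model's prediction for the same unit. That comparison is impossible when labels are collected anonymously. Yet the QuEst estimator of Deng et al. (2025) is built from sorted lists, and uses the pairing only for tuning. We ask how much the pairing is worth.

Suppose that larger predictions indicate stochastically larger outcomes, and that a fraction $\tau$ of the units is labeled. We prove that shuffling the labels multiplies the efficient variance by exactly $2/(1+\sqrt\tau)\le 2$ in the local asymptotic minimax sense. The constant is the same for means, quantiles, CVaR and the other quantile-based distributional measures, and one rank-based estimator attains it for all of them. The lower bound follows from a complete class theorem: no use of unpaired data can beat the variances attained or approached by QuEst with a fixed weighting function. Confidence intervals behave differently. They cannot be shortened at all after a single shuffle, but they do adapt to the predictions when the labels are shuffled in two or more groups.

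## 1 Introduction

Model predictions are now routinely combined with a few trusted labels in polling, economics and model evaluation (Angelopoulos et al., 2023a,b). Deng et al. (2025) extended this practice to tail risks and population segments with QuEst. In many such applications the labels are sensitive. A pollster may hold a predicted opinion for every person and know who was interviewed, but receive the answers in a ballot box. The analyst then has the $n$ labels and the $n$ matching predictions, without knowing which belongs to which.

Efficient methods learn from the pairs how far to trust the model and how to recalibrate it. After shuffling, even the correlation between labels and predictions generally cannot be estimated consistently (Bai and Hsing, 2005). On the other hand, QuEst with fixed weights depends only on three marginal empirical distributions, so it can still be computed. This raises a question: *how close can an analyst who never sees a pair come to one who sees all of them?*

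Our contributions are as follows:

- We give a rank-matched estimator that needs no pairs, density estimates or tuning. For monotone predictions, its asymptotic variance is at most $2/(1+\sqrt\tau)$ times the efficiency bound for *paired* data. We also prove a finite-sample version.
- We characterize the variances available from unpaired data, and deduce that this constant is optimal for every target measure and every pair of marginals that we consider. Without monotonicity, the constant becomes $1/\tau$.
- We show that valid unpaired confidence intervals cannot improve on the classical length, however good the predictions are. Shuffling within groups removes this obstruction.

## 2 Background and Related Work

**Definition 1 (Quantile-based distributional measures).** For a CDF $F$ and a weight $\psi\ge0$ of total mass one, let
$$Q_\psi(F)=\int_0^1\psi(p)F^{-1}(p)\,dp.$$

A constant weight gives the mean, a point mass gives a quantile, and normalized indicators give CVaR and interval VaR. Let $F_n$, $\tilde F_n$ and $\tilde F^u_N$ be the empirical CDFs of the labels, of their predictions, and of $N$ further predictions. The general QuEst estimator is
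$$\hat Q(\psi,\tilde\psi)=Q_\psi(F_n)+Q_{\tilde\psi}(\tilde F^u_N)-Q_{\tilde\psi}(\tilde F_n).\tag{1}$$
Deng et al. choose $\tilde\psi$, either as $\lambda\psi$ or in a finite basis, by minimizing a variance estimated from the pairs. The efficiency bound for paired data is classical (Robins et al., 1994). For means with a monotone regression function, isotonic calibration attains it (van der Laan and van der Laan, 2026).

**Lost pairings.** The broken sample literature studies the dependence between two shuffled lists. Bai and Hsing (2005) and Jiao et al. (2025) determine when it can be detected, and we use their spectral approach to the likelihood ratio. The closest work on inference about marginals is Hang et al. (2026). They test equality of two marginals under a hidden pairing, and derive limits on exact calibration from a finite-alphabet Gaussian approximation. These works do not treat estimation with auxiliary predictions, and we know of no earlier determination of the efficiency lost with the pairing.

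**Rank matching.** Composing one empirical CDF with the quantile function of another is an old device. It appears in chained equipercentile equating (Kolen and Brennan, 2004), survey estimation (Kuk and Mak, 1994) and changes-in-changes (Athey and Imbens, 2006). Our estimator is a shrunken version of this composition. Our inequality (4) is a form of the factor-two bound in the distortion–perception tradeoff (Blau and Michaeli, 2018; Freirich et al., 2021). The new points are the resulting efficiency guarantee, its sharp constant, and optimality among all unpaired procedures.

## 3 QuEst Without Pairs

### 3.1 Setup

Write $Y$ for the observed value of the metric and $W$ for its imputed value, with CDFs $F$ and $\tilde F$. We take $\tilde F$ continuous, breaking ties at random if necessary. There are $n$ i.i.d. pairs $(Y_i,W_i)$ and $N$ further independent predictions. Put
$$\tau_n=\frac{n}{n+N}\to\tau\in[0,1),\qquad \gamma=1-\tau .$$
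A procedure is **unpaired** if it is a possibly randomized function of $(F_n,\tilde F_n,\tilde F_N^u)$. The target is $\theta=Q_\psi(F)$. Throughout, we assume one of the following standard conditions.

- **(i)** The weight $\psi$ is bounded, and is continuous at $F(y)$ for Lebesgue-almost every $y$ with $0<F(y)<1$. Also $\mathbb E|Y|^{2+\epsilon}<\infty$ for some $\epsilon>0$.
- **(ii)** The weight is $\psi=\delta_\beta$ with $0<\beta<1$, and $F$ has a positive derivative at $F^{-1}(\beta)$.

Write $Y=F^{-1}(U)$ and $W=\tilde F^{-1}(V)$ with $U,V$ uniform, and call their joint law $P$ the copula. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2_0$, the mean-zero subspace of $L^2(0,1)$.

In case (i), let $\mu$ be the image under $F$ of the measure $\psi(F(y))\,dy$ on $\{0<F<1\}$. In case (ii), let $\mu=\delta_\beta/F'(F^{-1}(\beta))$. Define
$$\phi(u)=\int\big(s-\mathbf 1\{u\le s\}\big)\,\mu(ds),\qquad m_P(v)=\mathbb E_P[\phi(U)\mid V=v].$$
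Here $\phi(U)$ is the influence function of the classical estimator $Q_\psi(F_n)$, whose asymptotic variance $\sigma^2=\|\phi\|^2$ we assume positive. Because $\psi\ge0$, the function $\phi$ is nondecreasing, and $\phi(U)$ is a nondecreasing function of $Y$.

Our benchmark is the semiparametric efficiency bound when the pairs $(Y_i,W_i)$ are observed:
$$\sigma^2_{\rm eff}(P)=\sigma^2-\gamma\|m_P\|^2 .$$

**Definition 2 (Monotone predictions).** The copula $P$ is *monotone* if $\Pr(Y>y\mid W=w)$ is nondecreasing in $w$ for every $y$.

This condition allows arbitrary bias, any increasing distortion of scale, and useless predictions. Our upper bounds use only its consequence that $m_P$ is nondecreasing.

### 3.2 Methods

The classical estimator places the $k$-th smallest label $Y_{(k)}$ at level $k/n$. We move that level using the predictions. Let $R_k$ be the rank, among all $n+N$ predictions, of the $k$-th smallest prediction in the labeled sample. For $t\in[0,1]$, set $p_0=0$, $p_n=1$, and
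$$p_k=(1-t)\frac kn+t\,\frac{R_k}{n+N}\quad(0<k<n),\qquad 
\hat Q_t=\sum_{k=1}^nY_{(k)}\int_{(p_{k-1},\,p_k]}\psi(p)\,dp.\tag{2}$$

Thus $\hat Q_t=Q_\psi(\hat F_t)$, where $\hat F_t(y)=p_{nF_n(y)}$ is a CDF that does not depend on $\psi$. In particular, estimated quantiles never cross. For a secret ballot with $k$ "no" votes, $\hat Q_1$ is the share of all units whose score exceeds the $k$-th lowest score in the sample.

**Theorem 1.** For every copula $P$ and every deterministic sequence $t_n\to t$ in $[0,1]$, we have $\sqrt n(\hat Q_{t_n}-\theta)\to_D\mathcal N(0,\sigma_t^2(P))$, where
$$\sigma_t^2(P)=(1+\gamma t^2)\sigma^2-2\gamma t\langle m_P,\phi\rangle=\sigma^2_{\rm eff}(P)+\gamma\|m_P-t\phi\|^2.\tag{3}$$

Proofs not given in the main text are in Appendix A.

#### 3.2.1 Selecting $t$

The minimizer of (3) depends on the unknown $\langle m_P,\phi\rangle$. Monotonicity bounds this quantity from below. Among all couplings of two given laws, the comonotone one maximizes the expected product. Since $\phi$ and $m_P$ are both nondecreasing,
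$$\|m_P\|^2=\mathbb E[\phi(U)m_P(V)]\le\mathbb E[\phi(V)m_P(V)]=\langle m_P,\phi\rangle.\tag{4}$$
Now take
$$t^*=\frac1{1+\sqrt\tau},\qquad \kappa=2t^*=\frac{2}{1+\sqrt\tau}.$$
In practice we compute $t^*$ from $\tau_n$. Since $1+\gamma t^{*2}=2t^*$, equations (3) and (4) give the following.

**Corollary 2.** For every monotone $P$,
$$\sigma_{t^*}^2(P)=\kappa\big(\sigma^2-\gamma\langle m_P,\phi\rangle\big)\le\kappa\,\sigma^2_{\rm eff}(P).$$

By (3) and (4), the estimator also beats $Q_\psi(F_n)$ whenever $P$ is monotone and $\|m_P\|^2>t^*\sigma^2/2$.

The guarantee holds uniformly in finite samples. Let $\omega(s,\delta)=\sup_{|p-s|\le\delta}|\psi(p)-\psi(s)|$.

**Theorem 3.** Suppose $Y\in[0,1]$, $\psi$ is bounded, and $\int_{\{0<F<1\}}\omega(F(y),\delta)\,dy\le L\delta$ for all $\delta>0$. Evaluate $t^*$, $\kappa$ and $\sigma_{\rm eff}$ at $\tau_n$. There is a universal constant $C$ such that, for all $n,N\ge1$ and all monotone $P$,
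$$\big(\mathbb E(\hat Q_{t^*}-\theta)^2\big)^{1/2}\le\sqrt{\frac{\kappa\,\sigma^2_{\rm eff}(P)}{n}}+C\Big(\frac{\|\psi\|_\infty}{n^{3/4}}+\frac Ln\Big).$$

One may take $L=\mathrm{Lip}(\psi)$, which is zero for the mean. For CVaR and interval VaR, one may take $L=2\,\mathrm{TV}(\psi)\,\mathrm{Lip}(F^{-1})$, where TV denotes total variation.

### 3.3 Optimality Among All Unpaired Estimators

To compare arbitrary estimators we use local asymptotic risk. Let $h=(a,b)$ be a pair of bounded functions in $L_0^2$. Under the local alternative $P_{n,h}$:

- every $V_i$ has density $1+b/\sqrt{n+N}$;
- the conditional law of $U$ given $V$ is that of $P$, tilted by $e^{a(U)/\sqrt n}$;
- the maps $Y=F^{-1}(U)$ and $W=\tilde F^{-1}(V)$ are unchanged.

Let $\theta_{n,h}$ be the resulting target. For an estimator sequence $T=(T_n)$, define
$$\mathcal R(T;P)=\sup_h\ \sup_{M<\infty}\ \limsup_{n\to\infty}\ \mathbb E_{P_{n,h}}\big[n(T_n-\theta_{n,h})^2\wedge M\big].$$
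Appendix A.2 shows that $\mathcal R(\hat Q_t;P)=\sigma^2_t(P)$.

Call $P$ **diffuse** if it has a square-integrable density and maximal correlation below one. Gaussian copulas with $|\rho|<1$ are diffuse, as are copulas with density bounded away from zero and infinity. From here on, $\psi$, $F$ and $\tilde F$ are arbitrary but fixed.

**Theorem 4 (Complete class).** For every unpaired $T$ there is a single $g\in L^2_0$ such that
$$\mathcal R(T;P)\ge\sigma^2_{\rm eff}(P)+\gamma\|m_P-g\|^2\qquad\text{for every diffuse }P.\tag{5}$$

For a dense set of $g$, the right side of (5) is exactly the asymptotic variance of QuEst (1) with some nonrandom $\tilde\psi$ (Appendix A.5). Up to closure, the two-weight family of Deng et al. therefore contains every variance profile worth having on diffuse copulas. An unpaired analyst must in effect commit to $\tilde\psi$ knowing only the marginals.

We can now state the main result. Suprema range over copulas with $\sigma_{\rm eff}(P)>0$.

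**Theorem 5 (The price of anonymity).**
$$\inf_{T\text{ unpaired}}\ \sup_{P\text{ monotone}}\ \frac{\mathcal R(T;P)}{\sigma^2_{\rm eff}(P)}=\frac{2}{1+\sqrt\tau},$$
and $\hat Q_{t^*}$ attains the infimum. Moreover:

- **(a)** Any other estimator attaining it has $\mathcal R(T;P)\ge\sigma^2_{t^*}(P)$ at every diffuse $P$.
- **(b)** If an unpaired $T$ has $\mathcal R(T;P)\le\sigma^2$ under independence, then $\mathcal R(T;P)\ge\sigma^2$ at every diffuse $P$.
- **(c)** If the supremum ranges over all copulas, the value is $1/\tau$, attained by ignoring the predictions.
- **(d)** If $\tau=0$, then for every $\epsilon>0$ the value remains $2$ over monotone copulas with $\|m_P\|^2\ge(1-\epsilon)\sigma^2$.

Part (b) shows that any gain requires accepting some loss when predictions are useless. Part (d) shows that the factor two persists even when predictions are known to be nearly perfect. In the lower bounds for monotone classes, all the local alternatives we use are monotone too.

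## 4 Examples

**Details.** These comparisons are exact asymptotic calculations. Let $(Y,Z)$ be standard bivariate normal with correlation $\rho$. Take $\tau=1/21$, which corresponds to 100 labels and 2000 further predictions. Put $\varrho(\rho)=\rho$ for the mean and $\varrho(\rho)=\frac2\pi\arcsin\rho$ for the median. For any increasing transform $W$ of $Z$,
$$\langle m_P,\phi\rangle=\varrho(\rho)\,\sigma^2,\qquad\|m_P\|^2=\varrho(\rho^2)\,\sigma^2.$$
QuEst with tuned $\lambda$ has relative variance $1-\gamma\varrho(\rho)^2$ when $W=Z$. For the mean with $W=e^{sZ}$, it has relative variance $1-\gamma\rho^2s^2/(e^{s^2}-1)$.

*Table 1: Asymptotic variance relative to the classical estimator.*

| Target | Method | Uses pairs | $\rho=0$ | $0.5$ | $0.8$ | $0.95$ |
|---|---|---|---|---|---|---|
| Mean | Efficient; also tuned QuEst with $W=Z$ | yes | 1 | 0.76 | 0.39 | 0.14 |
| | Tuned QuEst with $W=e^Z$ | yes | 1 | 0.86 | 0.65 | 0.50 |
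| | $\hat Q_{t^*}$ | no | 1.64 | 0.86 | 0.39 | 0.16 |
| Median | Efficient | yes | 1 | 0.85 | 0.58 | 0.32 |
| | Tuned QuEst with $W=Z$ | yes | 1 | 0.89 | 0.67 | 0.39 |
| | $\hat Q_{t^*}$ | no | 1.64 | 1.12 | 0.72 | 0.39 |

**Results and Discussion.** With good predictions, most of the gain survives shuffling. When the predictions are on the wrong scale, the unpaired estimator can beat $\lambda$-tuned QuEst, which sees the pairs. Letting $s\to\infty$ and $\rho\to1$ shows that the latter has worst-case ratio $1/\tau=21$ to the efficiency bound, even over monotone predictions. The worst case for $\hat Q_{t^*}$ is $1.64$.

## 5 Extension: Confidence Intervals

When $\tau=0$, the variance of $\hat Q_{t^*}$ can be an arbitrarily small fraction of $\sigma^2$. We now show that the analyst cannot certify any of this gain.

Call a sequence of intervals $I=(I_n)$ *valid at $P$* if $\liminf_nP_{n,h}(\theta_{n,h}\in I_n)\ge1-\alpha$ for every $h$. Define its local length by
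$$\mathrm{Len}(I;P)=\sup_h\ \sup_{M<\infty}\ \limsup_n\ \mathbb E_{P_{n,h}}\big[\sqrt n|I_n|\wedge M\big].$$

**Theorem 6.** If an unpaired $I$ is valid at one diffuse copula $P'$, then
$$\mathrm{Len}(I;P)\ge2z_{1-\alpha/2}\,\sigma_{\rm eff}(P')\qquad\text{for every diffuse }P.$$
In particular, validity under independence forces at least the classical length $2z_{1-\alpha/2}\,\sigma$ at every diffuse $P$.

A small change of design helps. Before collecting labels, split the labeled units at random into $k\ge2$ equal groups, and shuffle only within groups. Split the unlabeled predictions likewise. Let $\bar Q$ and $S$ be the mean and sample standard deviation of the $k$ groupwise estimates $\hat Q_{t^*}$. The usual Student construction (see Ibragimov and Müller, 2010) then applies.

**Corollary 7.** Let $\mathsf t_{k-1}$ be the $1-\alpha/2$ quantile of Student's law with $k-1$ degrees of freedom. The interval $\bar Q\pm\mathsf t_{k-1}S/\sqrt k$ is valid at every $P$ with $\sigma_{t^*}(P)>0$. For monotone $P$, its local length is at most $2\,\mathsf t_{k-1}\sqrt\kappa\,\sigma_{\rm eff}(P)$.

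Two ballot boxes thus bring the length within a constant factor of the efficient paired length, although that factor is large until $k$ is moderate.

## 6 Conclusion

For monotone predictions, knowing which label belongs to which prediction is worth a worst-case factor of exactly $2/(1+\sqrt\tau)$ in variance. For confidence intervals it can be worth the entire benefit of the predictions. Our lower bounds are first-order asymptotic statements about a scalar prediction. The exact price with $k$ groups, and the price for vector predictions, remain open.

## Appendix A. Additional Theory Results

### A.1 Notation and Local Alternatives

Let $Kf(v)=\mathbb E_P[f(U)\mid V=v]$, so that $m_P=K\phi$, and let $K^*$ be its adjoint. Write $\mathbb P_n$ and $\mathbb P_{n+N}$ for the labeled and pooled averages, and put $\gamma_n=1-\tau_n$. For $f\in L_0^2$, define the unpaired statistics
$$A_n(f)=\sqrt n\,\mathbb P_nf(U),\qquad B_n(f)=\sqrt{n+N}\,\mathbb P_{n+N}f(V),\qquad D_n(f)=\sqrt{n/\gamma_n}\,(\mathbb P_n-\mathbb P_{n+N})f(V).$$
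Note that $\sqrt n\,\mathbb P_nf(V)=\sqrt{\gamma_n}D_n(f)+\sqrt{\tau_n}B_n(f)$.

Under $P$, the finite-dimensional laws converge to those of a centered Gaussian process $(A,B,D)$. Each component is isonormal on $L^2_0$, meaning that its covariance is $\langle f,g\rangle$. The components $B$ and $D$ are independent, and
$$\mathrm{Cov}(A(f),B(g))=\sqrt\tau\langle Kf,g\rangle,\qquad\mathrm{Cov}(A(f),D(g))=\sqrt\gamma\langle Kf,g\rangle.\tag{6}$$
These covariances are exact at finite $n$ with $\tau_n$ in place of $\tau$.

The likelihood ratio of the sample under $P_{n,h}$ to that under $P$ is
$$\Lambda_n=\prod_{i\le n}\frac{e^{a(U_i)/\sqrt n}}{(Ke^{a/\sqrt n})(V_i)}\ \prod_{i\le n+N}\Big(1+\frac{b(V_i)}{\sqrt{n+N}}\Big).$$
It does not depend on the pairing. Whenever the sample is drawn from any copula, Taylor expansion and the law of large numbers give
$$\log\Lambda_n=A_n(a)-\sqrt\gamma D_n(Ka)-\sqrt\tau B_n(Ka)+B_n(b)-\tfrac12\big(\|a\|^2-\|Ka\|^2+\|b\|^2\big)+o_p(1).\tag{7}$$
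Under $P$, the linear part has limiting variance $\|a\|^2-\|Ka\|^2+\|b\|^2$, so $P_{n,h}$ is contiguous to $P$. By (6) and Le Cam's third lemma, the limit of $(A_n,B_n,D_n)$ under $P_{n,h}$ is the same Gaussian process with its mean shifted by
$$\eta=(\bar a,b,0),\qquad\bar a=(I-K^*K)a+\sqrt\tau K^*b.\tag{8}$$
Direct expansion also shows that, under $P_{n,h}$, the density of $U$ is $1+(\bar a+o(1))/\sqrt n$, uniformly on $(0,1)$.

### A.2 Asymptotic Normality of $\hat Q_t$

Fix $\vartheta\in(0,1/2)$, with $\vartheta>1/(2+\epsilon)$ in case (i), and let $w(s)=(s(1-s))^\vartheta$. In case (i), Markov's inequality gives $\int w(F(y))\,dy<\infty$. In both cases $\int w\,d\mu<\infty$, so $\phi\in L^2_0$ by Minkowski's inequality.

**Lemma 8.** Let $J_n$ be possibly random CDFs on $(0,1)$, and put $\varepsilon_n=\sqrt n(J_n-\mathrm{id})$. Suppose that $\varepsilon_n$ converges in distribution, in supremum norm, to a continuous process, and that $\|\varepsilon_n/w\|_\infty=O_p(1)$. Then
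$$\sqrt n\big(Q_\psi(J_n\circ F)-\theta\big)=-\int\varepsilon_n\,d\mu+o_p(1).$$

*Proof.* In case (i), put $\Psi(s)=\int_0^s\psi$. For any CDF $G$, the value $Q_\psi(G)$ is the mean of the CDF $\Psi\circ G$. Hence
$$Q_\psi(J_n\circ F)-\theta=-\int\big[\Psi(J_n(F(y)))-\Psi(F(y))\big]\,dy.$$
The remainder in the lemma is therefore at most
$$\int_{\{0<F<1\}}|\varepsilon_n(F(y))|\;\omega\big(F(y),\|J_n-\mathrm{id}\|_\infty\big)\,dy.\tag{9}$$
This is $o_p(1)$ by dominated convergence, with a multiple of $w\circ F$ as envelope.

In case (ii), $Q_\psi(J_n\circ F)=F^{-1}(J_n^{-1}(\beta))$. The claim follows from Hadamard differentiability of the quantile map (van der Vaart, 1998, Lemma 21.3) and the delta method. ∎

**Proof of Theorem 1.** Let $G_n$ be the empirical CDF of the $U_i$. Let $H_n$ and $H_{n+N}$ be those of the labeled and pooled $V_i$, and put $\Delta=H_{n+N}-H_n$. Given $s$, set $k=nG_n(s)$, and define $\zeta(s)=0$ if $k=0$, $\zeta(s)=V_{(k)}$ if $0<k<n$, and $\zeta(s)=1$ if $k=n$. Here $V_{(k)}$ is an order statistic of the labeled sample. Then $\hat F_{t_n}=\hat G\circ F$, where
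$$\hat G(s)=G_n(s)+t_n\Delta(\zeta(s)).$$
Since $H_n(\zeta(s))=G_n(s)$,
$$|\zeta(s)-s|\le\|H_n-\mathrm{id}\|_\infty+\|G_n-\mathrm{id}\|_\infty.\tag{10}$$
Let $E_n(s)=\sqrt n\,[\Delta(\zeta(s))-\Delta(s)]$. By (10) and asymptotic equicontinuity of uniform empirical processes, $\|E_n\|_\infty=o_p(1)$.

For uniform samples, the following are $O_p(1)$ (Shorack and Wellner, 1986, Chapters 10–11):
$$\sqrt n\Big\|\frac{G_n-\mathrm{id}}{w}\Big\|_\infty,\quad\sup_s\frac{G_n(s)}s,\quad\sup_s\frac{1-G_n(s)}{1-s},\quad\max_k\frac{nV_{(k)}}k,\quad\max_{k<n}\frac{n(1-V_{(k)})}{n-k}.$$
The first bound also applies to $H_n$ and $H_{n+N}$. The other four give $\zeta(s)(1-\zeta(s))\le O_p(1)\,s(1-s)$ uniformly in $s$. Thus $\|E_n/w\|_\infty=O_p(1)$, and dominated convergence gives $\int|E_n|\,d\mu=o_p(1)$.

Lemma 8 now applies to $\hat G$ and yields
$$\sqrt n(\hat Q_{t_n}-\theta)=-\sqrt n\int(G_n-\mathrm{id}+t_n\Delta)\,d\mu+o_p(1)=A_n(\phi)-t\sqrt\gamma\,D_n(\phi)+o_p(1).\tag{11}$$
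Formula (3) follows from (6). ∎

By contiguity, (11) also holds under $P_{n,h}$, where its limit has mean $\langle\bar a,\phi\rangle$ by (8). Applying Lemma 8 to the CDF of $U$ under $P_{n,h}$ gives
$$\sqrt n(\theta_{n,h}-\theta)\to-\int\!\!\int_0^s\bar a(u)\,du\,\mu(ds)=\langle\bar a,\phi\rangle.\tag{12}$$
So $\sqrt n(\hat Q_{t_n}-\theta_{n,h})\to_D\mathcal N(0,\sigma_t^2(P))$ for every $h$. In particular, $\mathcal R(\hat Q_t;P)=\sigma_t^2(P)$.

### A.3 The Finite-Sample Bound

**Proof of Theorem 3.** Here $\|\cdot\|_{L^p}$ denotes a moment norm, and $C$ may change from line to line. The linear term $-\int(G_n-\mathrm{id}+t^*\Delta)\,d\mu$ has mean zero and variance exactly $\sigma^2_{t^*}/n\le\kappa\sigma_{\rm eff}^2/n$.

By (9), the error from linearizing $Q_\psi$ is at most $L\|\hat G-\mathrm{id}\|_\infty^2$. Its $L^2$ norm is at most $CL/n$ by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. Since $\mu$ has mass at most $\|\psi\|_\infty$, it remains to prove, for each $s$, that
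$$\|\Delta(\zeta(s))-\Delta(s)\|_{L^2}\le Cn^{-3/4}.\tag{13}$$

Let $e=H_\ell-\mathrm{id}$ with $\ell\in\{n,n+N\}$. For $x\ge n^{-1/2}$, put $\Omega(x)=\sup_{|v-s|\le x}|e(v)-e(s)|$. Let $J$ count the sample points within distance $x$ of $s$. Given $J$, they are uniform on that part of $[0,1]$. If $\mathrm{KS}$ is their Kolmogorov–Smirnov distance from this uniform law, then
$$\ell\,\Omega(x)\le2J\cdot\mathrm{KS}+|J-\mathbb EJ|.$$
Since $\ell x\ge1$, DKW and binomial moment bounds give $\|\Omega(x)\|_{L^4}\le C\sqrt{x/n}$.

With $x_j=2^jn^{-1/2}$, every $v$ satisfies
$$|e(v)-e(s)|\le\big(x_0+2|v-s|\big)\sum_{j\ge0}\frac{\Omega(x_j)}{x_j}.$$
The sum has $L^4$ norm at most $Cn^{-1/4}$. At $v=\zeta(s)$, the first factor has $L^4$ norm at most $Cn^{-1/2}$ by (10). Cauchy–Schwarz gives (13). ∎

### A.4 Limits of Unpaired Statistics

For the lower bounds, we allow an unpaired statistic to use the unordered $U_i$ themselves. This can only enlarge the class of procedures. The key point of the next result is that the law of $(Z,D)$ does not depend on the copula.

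**Proposition 9.** Let $Z_n$ be unpaired statistics with values in a compact metric space $\mathcal Z$. There exist a $\mathcal Z$-valued $Z$, an isonormal process $D$ on $L^2_0$, and a standard normal $\xi$ independent of $(Z,D)$, with the following property. For every diffuse $P$ and every lower semicontinuous $\ell:\mathcal Z\times\mathbb R\to[0,\infty]$,
$$\sup_h\limsup_n\mathbb E_{P_{n,h}}\,\ell\big(Z_n,\;A_n(\phi)-\sqrt n(\theta_{n,h}-\theta)\big)\ \ge\ \mathbb E\,\ell\big(Z,\;\sqrt\gamma D(m_P)+\sigma_{\rm eff}(P)\xi\big).\tag{14}$$

*Proof.* **Step 1: a limit under independence.** Let $X_n$ list the values of $A_n,B_n,D_n$ on an orthonormal basis of $L_0^2$. Let $\Gamma_P$ be its Gaussian limit law under $P$. Under the independence copula $P_0$, this is the standard Gaussian product measure $\Gamma_0$.

By tightness, fix a subsequence along which $(Z_n,X_n)$ converges under $P_0$. Write the limit as $q(x,dz)\,\Gamma_0(dx)$, and write $X=(A,B,D)$. Each of $A_n,B_n,D_n$ is an $L^2$ isometry. The convergence is therefore joint with their values at any finite set of functions in $L^2_0$, with limits given by the corresponding series in $X$.

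**Step 2: the same kernel $q$ serves every diffuse copula.** The density of $P$ has a singular value expansion
$$c(u,v)=\sum_{j\ge0}r_je_j(u)f_j(v).$$
Here $r_0=1$, $e_0=f_0=1$, $\sup_{j\ge1}r_j<1$ and $\sum_jr_j^2<\infty$. Under $P_0$, the pairing is uniform given the unordered lists. The likelihood ratio of the unpaired data is therefore
$$\mathcal L_n=\frac1{n!}\sum_{\varpi\in S_n}\prod_{i\le n}c(U_i,V_{\varpi(i)})=\sum_{|\nu|\le n}r^\nu\,\mathsf E_{n,\nu}\,\mathsf F_{n,\nu}.$$
In the last sum, $\nu=(\nu_1,\nu_2,\dots)$ is a multi-index and $r^\nu=\prod_{j\ge1}r_j^{\nu_j}$. To form $\mathsf E_{n,\nu}$, sum $\prod_ie_{j_i}(U_i)$ over all $(j_1,\dots,j_n)$ in which each $j\ge1$ occurs $\nu_j$ times. Then divide by the square root of the number of terms. Form $\mathsf F_{n,\nu}$ in the same way from the $f_j(V_i)$.

The products $\mathsf E_{n,\nu}\mathsf F_{n,\nu}$ are orthonormal under $P_0$, and
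$$\sum_\nu r^{2\nu}=\prod_{j\ge1}(1-r_j^2)^{-1}<\infty.$$
This is the second-moment bound of Bai and Hsing (2005). It gives contiguity of the unpaired data under $P$ to those under $P_0$. It also shows that finite partial sums approximate $\mathcal L_n$ in $L^2(P_0)$, uniformly in $n$.

For fixed $\nu$, the expansion of degenerate U-statistics (Rubin and Vitale, 1980; van der Vaart, 1998, proof of Theorem 12.10) gives
$$\mathsf E_{n,\nu}=\prod_j\frac{\mathrm{He}_{\nu_j}(A_n(e_j))}{\sqrt{\nu_j!}}+o_p(1),$$
where $\mathrm{He}_k$ is the monic Hermite polynomial. The same holds for $\mathsf F_{n,\nu}$, with $\sqrt\gamma D_n(f_j)+\sqrt\tau B_n(f_j)$ in place of $A_n(e_j)$.

Combining this with (7), the unpaired likelihood ratio $\mathcal L_n\Lambda_n$ of $P_{n,h}$ to $P_0$ converges jointly with $(Z_n,X_n)$, and its limit is *a function of $X$ alone*. By contiguity and Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit under $P_{n,h}$ has the same conditional kernel $q$. Its $X$-marginal is $\Gamma_P$ shifted by the vector $\eta$ in (8). Taking $h=0$ also shows that $\Gamma_P\ll\Gamma_0$.

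Put $q_\eta(x,\cdot)=q(x+\eta,\cdot)$, and for any kernel $q'$ define
$$\mathcal J(q')=\iint\ell\big(z,A(\phi)(x)\big)\,q'(x,dz)\,\Gamma_P(dx).$$
Let $\mathcal B$ denote the left side of (14). The portmanteau theorem and (12) give $\mathcal J(q_\eta)\le\mathcal B$ for every $\eta$ of the form (8). Since $\|K\|<1$ on $L_0^2$, the operator $I-K^*K$ is invertible there. These $\eta$ are therefore dense in $\mathcal H=L_0^2\times L^2_0\times\{0\}$, a space that does not depend on $P$.

**Step 3: removing the dependence on $(A,B)$.** We use the fixed-point form of the Hunt–Stein argument (Le Cam, 1986, Chapter 8). Identify kernels that agree $\Gamma_0$-almost everywhere. They form a convex, weak-* compact subset of the dual of $L^1(\Gamma_0;C(\mathcal Z))$.

The affine functional $\mathcal J$ is continuous when $\ell$ is bounded and continuous, because $\Gamma_P\ll\Gamma_0$. In general it is lower semicontinuous, by monotone approximation of $\ell$.

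Let $\mathcal E_\eta=\exp(X(\eta)-\|\eta\|^2/2)$. By the Cameron–Martin formula, shifting a kernel by $\eta$ is adjoint to the $L^1$ isometry $u\mapsto u(\cdot-\eta)\mathcal E_\eta$. This isometry is strongly continuous in $\eta$, as one checks on bounded continuous cylinder functions. Hence each shift is a continuous affine map on kernels, and $\eta\mapsto q_\eta$ is continuous.

It follows that $\mathcal J\le\mathcal B$ on the closed convex hull $\mathcal C$ of $\{q_\eta:\eta\in\mathcal H\}$. The shifts commute and preserve $\mathcal C$. By the Markov–Kakutani theorem, they have a common fixed point $\bar q\in\mathcal C$. Neither $\mathcal C$ nor $\bar q$ depends on $P$ or $\ell$.

We claim that $\bar q$ depends only on $D$. Let $u(x)$ be the integral of a continuous function against $\bar q(x,\cdot)$. For bounded measurable $\chi$ and $\eta\in\mathcal H$,
$$\mathbb E_{\Gamma_0}[u(X)\chi(D)\mathcal E_\eta]=\mathbb E_{\Gamma_0}[u(X+\eta)\chi(D)]=\mathbb E_{\Gamma_0}[u(X)\chi(D)].$$
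Since $\mathcal E_\eta$ has mean one and is independent of $D$, the difference $u-\mathbb E_{\Gamma_0}[u\mid D]$ is orthogonal to every product $\chi(D)\mathcal E_\eta$. These products span a dense subspace of $L^2(\Gamma_0)$, which proves the claim.

**Step 4: conclusion.** Draw $Z$ from $\bar q(D,\cdot)$. Under every $\Gamma_P$ the process $D$ is isonormal, so the law of $(Z,D)$ does not depend on $P$. By (6),
$$A(\phi)=\sqrt\gamma D(m_P)+\sigma_{\rm eff}(P)\,\xi,$$
with $\xi$ standard normal and independent of $D$, hence of $(Z,D)$. The inequality $\mathcal J(\bar q)\le\mathcal B$ is now (14). ∎

### A.5 Proofs of the Optimality Results

**Proof of Theorem 4.** Apply Proposition 9 to $Z_n=\sqrt n(T_n-\theta)-A_n(\phi)\in[-\infty,\infty]$, with $\ell(z,e)=(z+e)^2\wedge M$. Letting $M\to\infty$ gives
$$\mathcal R(T;P)\ge\sigma^2_{\rm eff}(P)+\mathbb E\big(Z+\sqrt\gamma D(m_P)\big)^2 .$$
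If $\mathbb EZ^2=\infty$, any $g$ works. Otherwise, write the orthogonal projection of $Z$ onto the closed subspace $\{D(f):f\in L^2_0\}$ as $-\sqrt\gamma D(g)$. The last expectation is then at least $\gamma\|m_P-g\|^2$. ∎

**Relation to QuEst.** Let $\tilde\psi$ be continuous, possibly signed, and compactly supported in $(0,1)$. Put
$$\tilde\phi(v)=\int\big(s-\mathbf 1\{v\le s\}\big)\tilde\psi(s)\,d\tilde F^{-1}(s).$$
The argument of Lemma 8 shows that (1) has the linear expansion $A_n(\phi)-D_n(\tilde\phi)/\sqrt\gamma$. Its variance is the right side of (5) with $g=\tilde\phi/\gamma$.

Suppose $f\in L_0^2$ is orthogonal to every such $\tilde\phi$. Then $\int_0^sf=0$ for $d\tilde F^{-1}$-almost every $s$. This measure has full support because $\tilde F$ is continuous, so $f=0$. The functions $\tilde\phi$ are therefore dense in $L^2_0$.

**Proof of Theorem 5.** Corollary 2 and Appendix A.2 give the upper bound.

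For the lower bound, consider the Gaussian copulas $P_\rho$ with $0\le\rho<1$. Their densities are totally positive of order two (TP2). This property survives multiplication by positive functions of $u$ alone and of $v$ alone. Hence $P_\rho$ and all its local alternatives are monotone. By Mehler's formula, $P_\rho$ is diffuse, and its operator $K_\rho$ tends strongly to the identity as $\rho\to1$.

Suppose $T$ has worst-case ratio $\kappa'<\infty$, and take $g$ from Theorem 4. Using (5) at $\rho=0$, and then as $\rho\to1$, gives
$$\gamma\|g\|^2\le(\kappa'-1)\sigma^2,\qquad\gamma\|\phi-g\|^2\le(\kappa'-1)\tau\sigma^2.\tag{15}$$
Since $\sigma\le\|g\|+\|\phi-g\|$,
$$\kappa'\ge1+\frac{1-\tau}{(1+\sqrt\tau)^2}=\frac2{1+\sqrt\tau}.$$

*(a)* When $\kappa'=\kappa$, the inequalities (15) read $\|g\|\le t^*\sigma$ and $\|\phi-g\|\le(1-t^*)\sigma$. These force $g=t^*\phi$. Now compare (5) with (3).

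*(b)* Under independence, (5) forces $g=0$. The right side of (5) then equals $\sigma^2$ for every $P$.

*(c)* The classical estimator has ratio at most $1/\tau$, because $\|m_P\|\le\sigma$. Conversely, replace $V$ in $P_\rho$ by $V+x$ modulo one. The resulting copulas are diffuse, and their functions $m_P$ are the cyclic shifts of $K_\rho\phi$, which average to zero over $x\in[0,1]$. Hence some $x$ has $\|m_P-g\|^2\ge\|m_P\|^2$, and (5) gives $\mathcal R(T;P)\ge\sigma^2$. As $\rho\to1$, we have $\sigma_{\rm eff}^2(P)\to\tau\sigma^2$.

*(d)* The restricted class contains $P_\rho$ for $\rho$ near one. A finite ratio therefore forces $g=\phi$, by the second inequality in (15).

Partition $(0,1)$ into finitely many intervals whose interior endpoints are continuity points of $\phi$, and let $\Pi$ average over these intervals. Since $\phi$ is monotone and nonconstant, a fine enough partition gives $0<\|\phi-\Pi\phi\|^2<\epsilon\sigma^2$.

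Average the density of $P_\rho$ over the rectangles of this partition. The result is a bounded, strictly positive TP2 copula density, so it is diffuse and monotone. Its function $m_P=\Pi K_\rho\Pi\phi$ tends to $\Pi\phi$ as $\rho\to1$, so it eventually lies in the restricted class. Both $\sigma^2_{\rm eff}(P)$ and $\|m_P-\phi\|^2$ tend to $\|\phi-\Pi\phi\|^2$. The lower bound on the ratio from (5) thus tends to $2$. ∎

### A.6 Proofs for Confidence Intervals

**Proof of Theorem 6.** Let $C_n$ be the midpoint of $I_n$, or zero if $I_n$ is unbounded. Apply Proposition 9 to
$$Z_n=\big(\sqrt n(C_n-\theta)-A_n(\phi),\ \sqrt n|I_n|/2\big)\in[-\infty,\infty]\times[0,\infty],$$
and write $Z=(Z',Z'')$. The loss $\mathbf 1\{|z'+e|>z''\}$ is lower semicontinuous. Validity at $P'$ therefore gives
$$1-\alpha\le\Pr\big(|Z'+\sqrt\gamma D(m_{P'})+\sigma_{\rm eff}(P')\xi|\le Z''\big)\le\mathbb E\big[2\Phi(Z''/\sigma_{\rm eff}(P'))-1\big].$$
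The second inequality follows by conditioning on $(Z,D)$, since a centered interval has the most Gaussian mass among intervals of a given length.

The normal CDF $\Phi$ is concave on $[0,\infty)$, so Jensen's inequality gives $\mathbb EZ''\ge z_{1-\alpha/2}\,\sigma_{\rm eff}(P')$. Now apply (14) at $P$ with the loss $2z''\wedge M$, and let $M\to\infty$. ∎

**Proof of Corollary 7.** Under $P_{n,h}$ the groups are independent, and each follows the local alternative $P_{n/k,\,h/\sqrt k}$. By Appendix A.2, their errors multiplied by $\sqrt{n/k}$ converge to $k$ independent $\mathcal N(0,\sigma^2_{t^*}(P))$ variables. The studentized mean therefore has a Student limit, which gives validity. The local length equals
$$2\,\mathsf t_{k-1}\,\sigma_{t^*}(P)\;\mathbb E\sqrt{\chi^2_{k-1}/(k-1)}.$$
The expectation is at most one, and Corollary 2 completes the proof. ∎
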